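# A Phase Transition in Meta-Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Thompson sampling (MetaTS) draws a prior from its meta-posterior and trusts it for a whole task. We determine what this commitment costs in Gaussian bandits. Let $\rho$ be the ratio of the meta-prior variance to the prior variance. If $\rho\le 1/3$, MetaTS is asymptotically Bayes optimal in the horizon $n$, even among agents that know the prior. If $\rho>1/3$, it pays an additional term of order $n^{\alpha}/(\log n)^{1+\alpha/2}$, where $\alpha=(3\rho-1)/(3\rho+1)$. We obtain the leading constants, uniformly in the number of tasks. We also show that the forced pulls in the original analysis change the behavior of the algorithm. With them, polynomial regret is confined to a bounded number of tasks. Without them, it can persist for polynomially many.

## 1. Introduction

In a *meta-bandit*, an agent faces $m$ bandit tasks of $n$ rounds each, whose mean rewards come from a common unknown prior. Kveton et al. (2021) proposed MetaTS for this problem. Before each task, it samples a prior from its current beliefs and hands it to *Thompson sampling (TS)*. For $K$-armed Gaussian bandits, with one forced pull of each arm per task, they bounded its regret by $\tilde O(m\sqrt{Kn}+Kn^2\sqrt m)$.

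The inner algorithm treats the sampled prior as exact. We ask whether this is safe over a long task. An untried arm can be ignored for $n$ rounds if its prior mean lies about $\sqrt{2\log n}$ prior widths below the mean reward of a competitor. Under a correct prior, such an arm is optimal with probability about $1/n$, which offsets the loss of $n$ rounds. Under a sampled prior, the probability may be much larger. We call this event *starvation*.

We prove three results. First, we find the Bayes regret of MetaTS up to a factor $1+o(1)$, for all $m$ at once, with or without forced pulls (Theorem 1). Starvation has polynomial cost exactly when the meta-prior variance exceeds one third of the prior variance. In that regime, unless $m$ is polynomially large, MetaTS is polynomially worse than TS that does no meta-learning. Second, we show that the effect occurs under every fixed true prior, where the threshold is one half (Theorem 2). Third, we bound the number of tasks that MetaTS needs to recover (Theorem 3). One forced pull per arm and task reduces this number from a power of $n$ to a constant.

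## 2. Setting

We write $\varphi_V$ for the density of $\mathcal N(0,V)$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The expectation of $X$ on an event $E$ is $\mathbb E[X;E]$.

There are $K\ge2$ arms. The prior mean $\mu\sim\mathcal N(0,\sigma_q^2I_K)$ is drawn once. Task $s$ has arm means $\theta_s\sim\mathcal N(\mu,\sigma_0^2I_K)$, drawn independently given $\mu$, and optimal arm $i_s$. Pulling arm $i$ yields an independent $\mathcal N(\theta_{s,i},\sigma^2)$ reward. The three variances are positive and known. We measure rewards in units of $\sigma_0$, so that $\sigma_0=1$, and set
$$\rho=\sigma_q^2/\sigma_0^2,\qquad \tau=\sigma^2/\sigma_0^2,\qquad L=\sqrt{2\log n}.$$

Let $r_s(n;\mu)$ be the expected regret in task $s$ given $\mu$, measured against always pulling $i_s$. Let $R(m,n;\mu)=\sum_{s\le m}r_s(n;\mu)$. Their averages over $\mu$ are $r_s(n)$ and the *Bayes regret* $R(m,n)$.

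All limits are taken as $n\to\infty$ with $K,\rho,\tau$ fixed. Constants $C$ do not depend on $n$ or $s$ unless stated. An event is *negligible* if its probability is $O(n^{-c})$ for every $c$, uniformly in $s$. By the Cauchy–Schwarz inequality, such events contribute $o(1)$ to the regret of a task.

## 3. Meta-Thompson Sampling

Let $H_{1:s-1}$ be the history before task $s$, and let $T_{\ell,i}$ count the pulls of arm $i$ in task $\ell$. However the arms are chosen, the meta-posterior is $\mu\mid H_{1:s-1}\sim\mathcal N(\hat\mu_s,\mathrm{diag}(v_s))$, where
$$\frac1{v_{s,i}}=\frac1\rho+\sum_{\ell<s}\frac{T_{\ell,i}}{T_{\ell,i}+\tau},\qquad \frac{\hat\mu_{s,i}}{v_{s,i}}=\sum_{\ell<s}\frac{\text{total reward of arm $i$ in task $\ell$}}{T_{\ell,i}+\tau}\tag{1}$$
(Kveton et al., 2021, Section 3.3). Each task that pulls arm $i$ adds at least $1/(1+\tau)$ to $1/v_{s,i}$. In particular,
$$v_{s,i}\in\mathcal V=[0,v_\circ]\cup\{\rho\},\qquad v_\circ=\big(1/\rho+1/(1+\tau)\big)^{-1}<\rho .$$

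**MetaTS** draws $\nu_{s,i}=\hat\mu_{s,i}+\sqrt{v_{s,i}}\,\zeta_{s,i}$, with fresh standard normal $\zeta_{s,i}$, and runs TS with prior $\mathcal N(\nu_s,I_K)$ for $n$ rounds. Since $\nu_s$ is a posterior sample, its marginal law is $\mathcal N(0,\rho I_K)$.

**MetaTS⁺** also pulls each arm once at the end of each task, which costs $O(1)$ per task. This is the variant that Kveton et al. analyze. We append these pulls to the $n$ rounds, since replacing $n$ by $n-K$ changes none of our results.

Within a task, we drop the index $s$. Let $\bar Y_{i,k}$ be the average of the first $k$ rewards of arm $i$, all drawn in advance, and let
$$w_k=\frac{\tau}{\tau+k},\qquad M_{i,k}=w_k\nu_i+(1-w_k)\bar Y_{i,k}.$$
In round $t$, an arm $i$ with $k$ earlier pulls has the *sample* $M_{i,k}+\sqrt{w_k}\,\eta_{t,i}$, where the $\eta_{t,i}$ are independent standard normals. The arm with the largest sample is pulled. Direct calculation gives
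$$\frac{\theta_i-M_{i,k}}{\sqrt{w_k}}=\sqrt{w_k}\,(\theta_i-\nu_i)+\sqrt{1-w_k}\,Z_{i,k},\tag{2}$$
where $Z_{i,k}$ is standard normal and independent of $\theta$, $\nu$, and earlier tasks. We write $\mathrm{Reg}(\theta,\nu)$ for the expected regret of these $n$ rounds given $(\theta,\nu)$.

## 4. Analysis

We prove the three theorems in Sections 4.1 to 4.3 and discuss them in Section 4.4. The lemmas on which they rest are stated in Section 4.5. Three quantities appear throughout:
$$V(v)=1+2v-\frac{(1+v)^2}{2(1+\rho)},\qquad v_*=\big(\sqrt{1+\rho}-\sqrt\rho\big)^2,$$
$$A(v,p)=\left(\frac1{\rho+\rho p-v}+\frac1{1+v+p}\right)^{-1}.$$
The function $V$ increases strictly on $[0,\rho]$, with $V(\rho)=(1+3\rho)/2$. Moreover, $V(v_*)=1$, and $v_*<\rho$ if and only if $\rho>1/3$.

### 4.1 Bayes Regret

Let $e_K$ be the expected maximum of $K$ independent standard normals. Let $\kappa=2/(1+3\rho)$ and $\alpha=1-\kappa$.

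**Theorem 1.** *For both MetaTS and MetaTS⁺, uniformly in $m\ge1$,*
$$R(m,n)=(1+o(1))\times\begin{cases}c_1\,m\log^2n,&\rho\le1/3,\\[1mm] c_1\,m\log^2n+c_2\,\dfrac{n^{\alpha}}{(\log n)^{1+\alpha/2}},&\rho>1/3,\end{cases}$$
*where*
$$c_1=\frac{\tau\,e_K}{2\sqrt{1+\rho}},\qquad c_2=\frac{K(K-1)\,(4\pi)^{\kappa/2}\,\Gamma(\kappa)}{2\pi\,\kappa^{3/2}(1-\kappa)\sqrt{1+\rho}}.$$
*Every agent, even one that knows $\mu$, has Bayes regret at least $(1-o(1))\,c_1m\log^2n$.*

*Proof.* The last claim is Lemma 11. When $\rho>1/3$, combining it with Lemma 8(a) for the first task gives the lower bound in the display.

For the upper bound, let $p_s=\mathbb P(v_{s,i_s}>v_*)$. On the event $v_{s,i_s}\le v_*$, apply Lemma 4. Lemmas 5 and 6, with $v=\min\{\rho,v_*\}$, bound its starvation terms by $O(\log n\log L)$. On the complementary event, use $\mathrm{Reg}(\theta,\nu)\le2n\|\theta\|_\infty$, which is at most $2nL^2$ outside a negligible event. Since $\varepsilon$ in Lemma 4 is arbitrary,
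$$r_s(n)\le(c_1+o(1))\log^2n+2nL^2p_s\tag{3}$$
uniformly in $s$. If $\rho\le1/3$, then $p_s=0$ and we are done.

Now let $\rho>1/3$. We first show that the exponent in Lemma 9 satisfies
$$I(\beta)\ge\min\{\beta+2/(1+\rho),\ 1+3/K\}.\tag{4}$$
Fix $(v,p)$, and write $u=v+p\ge1/K$ and $A=A(v,p)$. Then $A\le1+u$. Also $A\le(1+\rho)/2$, because the two denominators in its definition sum to at most $2(1+\rho)$.

- If $\beta\le4u$, then $(1+\sqrt{\beta u})^2\ge1+\beta(1+u)$. Hence $(1+\sqrt{\beta u})^2/A\ge2/(1+\rho)+\beta$.
- If $\beta>4u$, then $(1+\sqrt{\beta u})^2/A\ge(1+2u)^2/(1+u)\ge1+3u$.

This proves (4).

Take $\delta_0$ from Lemma 8(b) and fix $0<\beta_0<\min\{\delta_0,\,2/(1+\rho)-\kappa\}$. The first task is covered by Lemma 8(a). Tasks $2\le s<n^{\beta_0}$ cost $O(n^{\alpha-\delta_0+\beta_0})$ in total.

Divide the remaining tasks below $n^2$ into finitely many blocks $[n^\beta,n^{\beta+\beta_0})$, for $\beta=\beta_0,2\beta_0,\dots$. By Lemma 9 and (4), each task in such a block satisfies
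$$2nL^2p_s\le n^{1-\beta-2/(1+\rho)+o(1)}+o(1).$$
For $s\ge n^2$, the same bound with $\beta=2$ is $o(1)$. So the last terms of (3) sum over $s\ge n^{\beta_0}$ to at most $n^{1-2/(1+\rho)+\beta_0+o(1)}+o(m)$. This exponent is smaller than $\alpha$. ∎

### 4.2 Fixed Prior

The regret in Kveton et al. (2021) is conditioned on the true prior. It has a transition of its own.

**Theorem 2.** *For both algorithms, every fixed $\mu\in\mathbb R^K$, and every fixed $m$,*
$$\lim_{n\to\infty}\frac{\log R(m,n;\mu)}{\log n}=\max\left\{0,\frac{2\rho-1}{2\rho+1}\right\}.$$

*Proof.* Condition on $\mu$ and consider the first task. The variable $(\theta_i+\theta_j)/2-\nu_i$ is Gaussian with variance $\rho+1/2$, and is independent of $\theta_i-\theta_j$. So Lemma 5 applies with $h=1/2$ and any $V>\max\{1,\rho+1/2\}$. Together with Lemma 4, this gives the upper bound for $r_1(n;\mu)$.

Let $q_s$ be the meta-posterior density in task $s$. By Bayes' rule, the law of $(H_{1:s-1},\nu_s)$ given $\mu$ has density $q_s(\mu)/q_1(\mu)$ with respect to its unconditional law. By (1), $1/v_{s,i}\le1/\rho+s$, so this ratio is at most a constant $C(\mu,s)$. Hence the law of $\nu_s$ given $\mu$ is dominated by $C(\mu,s)\,\mathcal N(0,\rho I_K)$. Since $\theta_s$ and $\nu_s$ are independent given $\mu$, we get $r_s(n;\mu)\le C(\mu,s)\,r_1(n;\mu)$.

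For $\rho\le1/2$, the lower bound follows from the positive regret of the first round. For $\rho>1/2$, let $\lambda=1/(1+2\rho)$. In the first task, the event
$$\theta_1\ge\lambda L+2,\qquad\theta_2\in[\lambda L,\lambda L+1],\qquad\nu_1\le(\lambda-1)L-1$$
has probability $n^{-2\lambda^2-(1-\lambda)^2/\rho+o(1)}=n^{-2/(1+2\rho)+o(1)}$. The other coordinates are independent of it and satisfy the conditions of Lemma 7 with probability $1-o(1)$. That lemma gives regret at least $g_n(L)-o(n)=(1-o(1))n$. ∎

### 4.3 Forced Pulls

We define the *recovery time* as the first task from which the regret stays within twice the asymptotic optimum,
$$S(n)=\min\{s_0: r_s(n)\le2c_1\log^2n\text{ for all }s\ge s_0\}.$$
Let $b(v)=\big(\sqrt{A(v,1)}-1\big)_+^2/(1+v)$ and $\bar b=\max_{v\in\mathcal V}b(v)$. For $\rho\ge3$,
$$b(\rho)=\left(\sqrt{\frac{1-(1+\rho)^{-2}}2}-\frac1{\sqrt{1+\rho}}\right)^2,$$
which is positive and increases to $1/2$ as $\rho\to\infty$.

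**Theorem 3.**

*(a) For MetaTS⁺, $S(n)\le1+\lceil(1+\tau)/v_*\rceil$ for all large $n$.*

*(b) For MetaTS with $K=2$ and $\rho\ge3$, we have $\bar b<1$ and*
$$n^{b(\rho)-o(1)}\le S(n)\le n^{\bar b+o(1)}.$$

*(c) If in addition $\tau\le1$ and $\rho\ge60$, then $S(n)=n^{b(\rho)+o(1)}$.*

*Proof.* Under MetaTS⁺, (1) gives $p_s=0$ once $s-1\ge(1+\tau)/v_*$. So (a) follows from (3).

The lower bound in (b) is Lemma 10. For the upper bound, take $\beta>\bar b$. When $K=2$, only $p=1$ occurs in Lemma 9, and the definition of $\bar b$ gives $I(\beta)>1$. Thus $2nL^2p_s=o(1)$ uniformly in $s\ge n^\beta$, and (3) applies.

Finally, $A(v,1)\le v+2$ implies
$$b(v)\le\frac{\sqrt{v+2}-1}{\sqrt{v+2}+1}<1.$$
In case (c), $v_\circ<2$, so $b(v)\le1/3$ on $[0,v_\circ]$. On the other hand, $b(\rho)>0.335$ for $\rho\ge60$. Hence $\bar b=b(\rho)$. ∎

### 4.4 Discussion

The second term in Theorem 1 is the cost of committing to a sampled prior. It depends on neither the reward noise nor $m$. It arises when the two best arms are nearly tied and the better one is not tried for a constant fraction of the first task.

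Kveton et al. (2021) use two baselines: TS with the true prior, and agnostic TS with prior $\mathcal N(0,(1+\rho)I_K)$. Neither pays this cost. In units of its own prior width, each satisfies Lemma 5 with $h=0$ and $V=1$, and so has Bayes regret $(1+o(1))c_1m\log^2n$. Therefore, when $\rho>1/3$, the ratio of the regrets of MetaTS and agnostic TS tends to one if and only if $m\gg n^\alpha/(\log n)^{3+\alpha/2}$.

The exponents are largest when $\rho$ is large, which is also when there is most to learn about the prior. The Gaussian experiment of Kveton et al. has $K=2$, $\rho=25$, and $\tau=100$. For these values, the exponents in Theorems 1 and 2 are about $0.97$ and $0.96$, and $b(\rho)\approx0.26$. These are long-horizon statements and do not conflict with the gains reported there at $n=200$.

Widening the prior, an idea of Bastani et al. (2019), removes the cost, and our lemmas give a sufficient width. Run TS with prior $\mathcal N(\nu_s,\gamma I_K)$ for a fixed $\gamma\ge(1+3\rho)/2$, and keep the update (1). After all rewards are divided by $\sqrt\gamma$, Lemma 6 with $v=\rho$ supplies the hypothesis of Lemma 5 with $V=1$. Lemmas 4 and 11 then give $R(m,n)=(1+o(1))c_1m\log^2n$ for every $\rho$, without forced pulls.

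### 4.5 Key Lemmas

The lemmas below are proved in Appendix A. Define the increasing function
$$g_n(u)=\sum_{r=1}^n\Phi(u)^r\le\min\{n,\ \Phi(u)/\bar\Phi(u)\}.$$
It is the expected number of standard normal draws, capped at $n$, that precede the first one above $u$.

Fix $\varepsilon\in(0,1/4]$. For arms $i\ne j$, let $\Delta=\theta_i-\theta_j$. Let $a=\varepsilon$ if $\Delta\le L^{-2}$, and $a=1-\varepsilon$ otherwise. The *starvation terms* are
$$B^{ij}_k=\Delta_+\,g_n(U_k),\qquad U_k=\frac{\theta_i-a\Delta-M_{i,k}}{\sqrt{w_k}}.$$
Constants may depend on $\varepsilon$, except in $O(\varepsilon)$. The first lemma separates ordinary exploration from starvation.

**Lemma 4.** *There is a function $D\ge0$ such that, when arm $i$ is optimal,*
$$\mathrm{Reg}(\theta,\nu)\le D(\theta,\nu)+\sum_{j\ne i}\sum_{k=0}^{n-1}B_k^{ij}.$$
*Suppose that $\mathbb E\|\nu\|=O(1)$. If $\theta\sim\mathcal N(0,\omega I_K)$, then $\mathbb ED\le\big(\tau e_K/(2\sqrt\omega)+O(\varepsilon)+o(1)\big)\log^2n$. If $\theta\sim\mathcal N(\mu,I_K)$ for a fixed $\mu$, then $\mathbb ED=O(\log^2n)$.*

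The cost of starvation is governed by a single variance, whose critical value is one.

**Lemma 5.** *Let $h\in[0,1/2]$, $V\ge1$, and $W=\theta_i-\nu_i-h\Delta$. Let $E$ be an event determined by earlier tasks. Suppose that the law of $(W,\Delta)$, restricted to $E$, has density at most $Ce^{-x^2/(2V)}$ at each point $(x,\delta)$. Then, uniformly in $k$,*
$$\mathbb E[B_k^{ij};E]=O\big(w_k\,n^{1-1/V_k}\log L\big),\qquad V_k=1+w_k(V-1).$$
*In particular, the sum over $k<n$ is $O(n^{1-1/V}\log n\log L)$.*

The next lemma verifies this hypothesis in every task. It needs no information about how often each arm was pulled, beyond the value of $v_{s,i}$.

**Lemma 6.** *Let $v\in[0,\rho]$ and $h=(1+v)/(2+2\rho)$. In any task $s$, however the earlier arms were chosen, the law of $(W,\Delta)$ restricted to $\{v_{s,i}\le v\}$ has density at most $(2\pi)^{-1}e^{-x^2/(2V(v))}$.*

The converse says that an underrated arm is indeed starved.

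**Lemma 7.** *Fix $\lambda>0$. Suppose that $\theta_i>\theta_j$, $\lambda L\le\theta_j\le L$, and $\nu_i\le-\lambda L$, and that all other coordinates of $\theta$ and $\nu$ lie in $[-\sqrt L,\sqrt L]$. Uniformly over such $(\theta,\nu)$,*
$$\mathrm{Reg}(\theta,\nu)\ge\Delta\big(g_n(\theta_j-\nu_i-L^{-2})-o(n)\big).$$

These bounds match in the first task, and every later task is polynomially cheaper.

**Lemma 8.** *Let $\rho>1/3$. For both algorithms:*

*(a) $r_1(n)=(1+o(1))\,c_2\,n^\alpha(\log n)^{-1-\alpha/2}$.*

*(b) $\sup_{s\ge2}r_s(n)=O(n^{\alpha-\delta_0})$ for some $\delta_0>0$.*

The last two lemmas describe what happens without forced pulls. An arm that has been neglected for many tasks is unlikely to be optimal, but the neglect can last a long time.

**Lemma 9.** *Let $\beta>0$. For both algorithms, uniformly in $s\ge n^\beta$, we have $\mathbb P(v_{s,i_s}>v_*)\le n^{-I(\beta)+o(1)}$, where*
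$$I(\beta)=\min_{v\in\mathcal V,\ \frac1{K-1}\le p\le1}\frac{\big(1+\sqrt{\beta(v+p)}\big)^2}{A(v,p)}.$$

**Lemma 10.** *Let $K=2$, $\rho\ge3$, and $0<\beta<b(\rho)$. There is $\delta_1>0$ such that, for large $n$, MetaTS has $r_s(n)\ge n^{\delta_1}$ in every task $2\le s\le n^\beta$.*

## 5. Related Work

The model and algorithm are due to Kveton et al. (2021). Simchowitz et al. (2021) extended their sensitivity bound to general priors. They showed that its quadratic dependence on $n$ is necessary in the worst case, and left open whether it is necessary in the Gaussian case. Basu et al. (2021) observed that sampling the prior adds variance and proposed marginalizing it instead; see also Hong et al. (2022). Bastani et al. (2019) and Peleg et al. (2022) use widened estimates of the prior. The smallest costs of learning the prior proved in these works are $\tilde O(\sqrt{mn})$, for algorithms other than MetaTS. We know of no earlier lower bound that separates MetaTS from its baselines.

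The rate $\log^2n$ and its optimal constant are due to Lai (1987). Lemma 11 is a version of his lower bound, which we prove to keep the paper self-contained. Atsidakou et al. (2023) obtained finite-time bounds of this order for upper confidence bound algorithms. Lemma 4 combines the integration over gaps in these works with the decomposition of Agrawal and Goyal (2013).

Rare starvation is a known cause of polynomial regret. Honda and Takemura (2014) established it on fixed instances when the reward variance is unknown. Guo et al. (2026, Theorem 12) give the exact exponent on a fixed instance when the variance parameter of TS is below the reward variance. In our setting, the likelihood is correct, and the polynomial term arises from averaging over instances and sampled priors. Liu and Li (2016) studied the sensitivity of TS to finitely supported priors, and Liu et al. (2022) gave guarantees for misspecified Gaussian models that are sufficiently diffuse.

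## 6. Conclusions

Sampling the prior once per task has no first-order cost when $\sigma_q^2\le\sigma_0^2/3$, and an explicit polynomial cost otherwise. Forced pulls leave the leading terms of the total regret unchanged, but they determine how long the per-task regret remains polynomial.

Our results are asymptotic in $n$, with the number of arms and the variances fixed. They do not resolve the lower-order terms, which contain the benefit of knowing the prior. We also determine the recovery exponent without forced pulls only under the conditions of Theorem 3(c). Its value for general noise levels and more arms remains open.

## A. Regret Bound Lemmas

Standard bounds on the normal tail give
$$g_n(u+L^{-2})\le\begin{cases}C\,\Phi(u+1),&u\le1,\\ C\min\{n,\ ue^{u^2/2}\},&u\ge1.\end{cases}\tag{5}$$

### Proof of Lemma 4

Fix $(\theta,\nu)$ and $j\ne i$, and let $y=\theta_i-a\Delta$. We split the pulls of arm $j$ according to whether its sample exceeds $y$.

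*Sample at most $y$.* In such a round, all samples are at most $y$. Condition on the reward sequences. Consider the rounds in which arm $i$ has $k$ pulls and all other samples are at most $y$. In each of them, the sample of arm $i$ is at most $y$ with conditional probability $\Phi(U_k)$. Otherwise, arm $i$ is pulled and its count increases. Hence the expected number of rounds with count $k$ and all samples at most $y$ is at most $g_n(U_k)$. This gives the starvation terms. Here, and in the statement of the lemma, they are averaged over the reward noise.

*Sample above $y$.* Let
$$d=(1-a)\Delta,\qquad e=\theta_j-\nu_j,\qquad z=\sqrt{2\log(1+n\Delta^2)},\qquad x_k=d/\sqrt{w_k}.$$
Call a count $k$ *bad* if $(y-M_{j,k})/\sqrt{w_k}<z$. At any other count, a sample above $y$ requires $\eta_{t,j}>z$. The expected number of such rounds is at most $n\bar\Phi(z)\le\Delta^{-2}$.

Each bad count accounts for at most one pull. By (2), a bad count has $x_k<z+d|e|/x_k+|Z_{j,k}|$, and therefore $x_k\le z+\sqrt{d|e|}+|Z_{j,k}|$. Since $x_k^2\ge d^2k/\tau$, the expected number of bad counts is at most
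$$1+\tau d^{-2}\,\mathbb E\big(z+\sqrt{d|e|}+|Z|\big)^2\le1+\tau d^{-2}\big((1+\varepsilon)z^2+C(d|e|+1)\big),$$
where $Z$ is standard normal. We may thus take $D=\sum_{j\ne i}D_j$, with $D_j=n\Delta$ if $\Delta\le n^{-1/2}$, and otherwise
$$D_j=\frac{2\tau(1+\varepsilon)\log(1+n\Delta^2)}{(1-a)^2\Delta}+C\big(\Delta+\Delta^{-1}+|e|\big).$$

*Integration.* Under both laws of $\theta$, the gap $\Delta$ has a bounded density and Gaussian tails. So the expectation of $D_j$ is $O(\log n\log L)$, apart from its first term on $n^{-1/2}<\Delta\le L^{-2}$. There $a=\varepsilon$, and
$$\int_{n^{-1/2}}^{L^{-2}}\frac{\log(1+n\delta^2)}\delta\,d\delta=\left(\frac14+o(1)\right)\log^2n.$$
This proves the $O(\log^2n)$ bound.

Now let $f$ and $F$ be the density and distribution function of $\mathcal N(0,\omega)$. On the event that $i$ is optimal, $\Delta$ has the continuous density $\psi(\delta)=\int f(x)f(x-\delta)F(x)^{K-2}dx$ for $\delta>0$. Gaussian integration by parts gives
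$$K(K-1)\,\psi(0)=e_K/\sqrt\omega.\tag{6}$$
Summing over ordered pairs completes the proof. ∎

### Proof of Lemma 5

Let $W_k=\sqrt{w_k}\,W+\sqrt{1-w_k}\,Z_{i,k}$. By convolution, the law of $(W_k,\Delta)$ on $E$ has density at most $C\varphi_{V_k}(x)$. By (2), for $\Delta>0$,
$$U_k=W_k-\frac{(a-w_kh)\Delta}{\sqrt{w_k}}\le W_k-\frac{\varepsilon\Delta}{\sqrt{w_k}}+L^{-2}.\tag{7}$$
Indeed, $a-w_kh\ge\varepsilon$ if $\Delta>L^{-2}$, and $\sqrt{w_k}\,h\Delta\le L^{-2}$ otherwise. A change of variables gives
$$\mathbb E[B^{ij}_k;E]\le Cw_k\int g_n(u+L^{-2})\,\Psi(u)\,du,\qquad\Psi(u)=\int_0^\infty z\,\varphi_{V_k}(u+z)\,dz.$$
Uniformly in $V_k\in[1,V]$, we have $\Psi(u)\le C(1+|u|)$ for $u\le1$, and $\Psi(u)\le Cu^{-2}e^{-u^2/(2V_k)}$ for $u\ge1$. By (5), the integral is at most a constant times
$$1+\int_1^L\frac{e^{(1-1/V_k)u^2/2}}u\,du+n\int_L^\infty\frac{e^{-u^2/(2V_k)}}{u^2}\,du=O(n^{1-1/V_k}\log L).$$
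Finally, $\sum_{k<n}w_k=O(\log n)$. ∎

### Proof of Lemma 6

Write $H=H_{1:s-1}$ and drop the index $s$. Given $H$, the variables $\theta_i,\theta_j,\nu_i$ are independent Gaussians, with means $\hat\mu_i,\hat\mu_j,\hat\mu_i$ and variances $1+v_i,\,1+v_j,\,v_i$. We have $W=(1-h)\theta_i+h\theta_j-\nu_i$. For fixed $\nu_i$, the map from $(\theta_i,\theta_j)$ to $(W,\Delta)$ has determinant $-1$. So the conditional covariance matrix of $(W,\Delta)$ has determinant at least one.

Exponential tilting only translates a Gaussian density. Hence the conditional density $f_H$ of $(W,\Delta)$ satisfies, for every real $\lambda$,
$$f_H(x,\delta)\le(2\pi)^{-1}e^{-\lambda x}\,\mathbb E[e^{\lambda W}\mid H].$$
Given $H$, the variables $W$ and $h(\mu_j-\mu_i)$ are Gaussian with the same mean. Comparing their variances gives
$$\mathbb E[e^{\lambda W}\mid H]=\mathbb E[e^{\lambda h(\mu_j-\mu_i)}\mid H]\;\exp\!\Big(\tfrac{\lambda^2}2\big[(1-h)^2+h^2+2(1-h)v_i\big]\Big).$$
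On $\{v_i\le v\}$, replace $v_i$ by $v$ in the last factor. By the tower rule, the first factor has mean $e^{\lambda^2\rho h^2}$. Since
$$2\rho h^2+(1-h)^2+h^2+2(1-h)v=V(v),$$
we obtain $\mathbb E[f_H(x,\delta);v_i\le v]\le(2\pi)^{-1}e^{-\lambda x+\lambda^2V(v)/2}$. Choose $\lambda=x/V(v)$. ∎

### Proof of Lemma 7

Let $t_0=2\lceil\exp(L^{3/2})\rceil=o(n)$. With probability $1-o(1)$, we have $|\bar Y_{l,k}-\theta_l|\le\sqrt L$ for all arms $l$ and all $k\ge1$, by the strong law of large numbers. With probability $1-o(1)$, we also have $|\eta_{t,l}|\le2L^{3/4}$ for all $l$ and $t\le t_0$. On these events,
$$M_{l,k}\le2\sqrt L\ \ (l\ne i,j),\qquad M_{j,0}\ge-\sqrt L,\qquad M_{j,k}\ge(1-w_1)\lambda L-2\sqrt L\ \ (k\ge1).$$
So arm $i$ loses to arm $j$ in each of the first $t_0$ rounds. Moreover, once arm $j$ has been pulled, it wins every round up to $t_0$.

Arm $j$ is pulled no later than the first round with $\eta_{t,j}>3\sqrt L$ and $\eta_{t,l}<0$ for all $l\ne j$. Each round has this property with probability $e^{-O(L)}$, so one of the first $t_0/2$ rounds has it with probability $1-o(1)$. Then arm $j$ has at least $t_0/2$ pulls by round $t_0$. By Lemma 12(a), all its later samples are at least $\theta_j-L^{-2}$, outside a negligible event.

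Thus, with probability $1-o(1)$, arm $i$ is not pulled before the first round $t_1$ with $\eta_{t_1,i}\ge\theta_j-\nu_i-L^{-2}$. Each earlier round costs at least $\Delta$, and $\mathbb E\min\{n,t_1-1\}=g_n(\theta_j-\nu_i-L^{-2})$. The exceptional events reduce this expectation by $o(n)$. ∎

### Proof of Lemma 8

Let $V=V(\rho)=1/\kappa>1$. In every task, Lemmas 4 to 6 show that $D$ and the terms $B_k^{ij}$ with $k\ge1$ contribute at most $n^{1-1/V_1+o(1)}$. Since $V_1<V$, this is polynomially smaller than $n^\alpha$. For the upper bounds, it remains to treat $k=0$.

**(a)** In the first task, $W=(\theta_i+\theta_j)/2-\nu_i\sim\mathcal N(0,V)$ is independent of $\Delta\sim\mathcal N(0,2+2\rho)$, and $U_0=W-(a-\frac12)\Delta$. Therefore
$$\mathbb EB_0^{ij}=\int_{\mathbb R}\int_0^\infty\delta\,g_n(u)\,\varphi_V\big(u+(a-\tfrac12)\delta\big)\,\varphi_{2+2\rho}(\delta)\,d\delta\,du.$$
Define $u_n$ by $n\bar\Phi(u_n)=1$. Then $u_n\le L$, $u_n\sim L$, and $e^{-u_n^2/2}\sim\sqrt{2\pi}\,L/n$. Fix $\kappa'\in(\kappa,1)$. Since $(a-\frac12)\delta\ge-L^{-2}$, (5) shows that the range $u\le\kappa'u_n$ contributes only $O(n^{\alpha\kappa'^2})$.

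On the remaining range, substitute $u=u_n+x/u_n$ and $\delta=y/u_n$. For fixed $x$ and $y>0$,
$$\frac{g_n(u)}n\to G(x)=e^x\big(1-\exp(-e^{-x})\big),\qquad\frac{\varphi_V(u+(a-\frac12)\delta)}{\varphi_V(u_n)}\to e^{-\kappa x-\kappa(1/2-\varepsilon)y}.$$
The first ratio is at most $\min\{1,e^{\kappa'x}\}$, because the normal hazard rate at $u$ is at least $u\ge\kappa'u_n$. The second is at most $Ce^{-\kappa x-\kappa y/4}$, by concavity of $\log\varphi_V$. Let
$$\Lambda_n=n\,\varphi_V(u_n)\,\varphi_{2+2\rho}(0)\,u_n^{-3}.$$
Dominated convergence gives
$$\frac{\mathbb EB_0^{ij}}{\Lambda_n}\to\int_{\mathbb R}G(x)e^{-\kappa x}dx\int_0^\infty ye^{-\kappa(1/2-\varepsilon)y}dy=\frac{\Gamma(\kappa)}{1-\kappa}\cdot\frac1{\kappa^2(1/2-\varepsilon)^2}.\tag{8}$$

For the lower bound, split the regret according to the best arm $i$ and the second-best arm $j$. The pair $(\theta_j-\nu_i,\Delta)$ has density $\varphi_V(u+\delta/2)\varphi_{2+2\rho}(\delta)$. Condition on its value $(u_n+x/u_n,\,y/u_n)$, for fixed $x$ and $y>0$. Gaussian regression shows that, in probability,
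$$\frac{\theta_j}L\to\frac{1+\rho}{1+3\rho},\qquad\frac{\nu_i}L\to-\frac{2\rho}{1+3\rho}.$$
The coordinates other than $\theta_i,\theta_j,\nu_i$ are unaffected by the conditioning. So, with conditional probability $1-o(1)$, arms $i$ and $j$ are the best two and Lemma 7 applies. It gives conditional regret at least $n\Delta(G(x)-o(1))$. By Fatou's lemma, the contribution of $(i,j)$, divided by $\Lambda_n$, has lower limit at least the right side of (8) with $\varepsilon=0$.

Letting $\varepsilon\to0$ in the upper bound, we conclude that
$$r_1(n)\sim\frac{4K(K-1)\Gamma(\kappa)}{\kappa^2(1-\kappa)}\,\Lambda_n,\qquad\Lambda_n\sim\sqrt{\frac\kappa{2\pi}}\;\frac{(2\pi)^{\kappa/2}\,n^{1-\kappa}L^{\kappa-3}}{\sqrt{4\pi(1+\rho)}}.$$
Substituting $L=\sqrt{2\log n}$ yields (a).

**(b)** Let $s\ge2$. On $\{v_{s,i}\le v_\circ\}$, Lemmas 5 and 6 apply with variance $\max\{1,V(v_\circ)\}<V$, which gives an exponent below $\alpha$.

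Otherwise, arm $i$ has never been pulled, and $\nu_{s,i}=\sqrt\rho\,\zeta_{s,i}$. By (7), when $\Delta>0$ we have $U_0\le W'+L^{-2}$, where
$$W'=(\theta_{s,i}+\theta_{s,j})/2-\sqrt\rho\,\zeta_{s,i}\sim\mathcal N(0,V).$$
By Lemma 12(b) for the first task, outside a negligible event, $X_l=\theta_{1,l}-\nu_{1,i}\ge0.9L$ for some $l\ne i$.

The variables $W'$ and $X_l$ are jointly Gaussian, with covariance $0$ or $\rho/2$. So $X_l=qW'+X_l'$, where $0\le q<1/3$ and $X_l'$ is centered, independent of $W'$, and of variance at most $1+2\rho$. Thus either $W'>2L$ or $X_l'\ge L/5$. Since $\Delta\le L^2$ outside a negligible event,
$$\mathbb E[B_0^{ij};v_{s,i}=\rho]\le L^2\Big(n\,\mathbb P(W'>2L)+\mathbb Eg_n(W'+L^{-2})\sum_{l\ne i}\mathbb P(X'_l\ge L/5)\Big)+o(1).$$
The first term in parentheses is at most $n^{1-4\kappa}$. In the second, the expectation is at most $n^{\alpha+o(1)}$ by (5), and the probabilities are polynomially small. ∎

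### Proof of Lemma 9

Let $r_0=\lceil(1+\tau)/v_*\rceil$ and $s'=\lceil n^\beta\rceil\le s$. If $v_{s,i}>v_*$, then fewer than $r_0$ earlier tasks pulled arm $i$. For MetaTS⁺, this is impossible for large $n$, so consider MetaTS. Fix an arm $i$ and a small $\varepsilon>0$.

*A long run without pulls.* On $\{v_{s,i}>v_*\}$, there are $N=\lfloor s'/r_0\rfloor-1$ consecutive tasks before $s'$ that do not pull arm $i$. This run can be taken to start at one of $\ell_0,\dots,\ell_{r_0-1}$, where $\ell_0=1$ and $\ell_r$ follows the $r$-th task that pulls arm $i$. By a union bound, we may fix $r$.

Then $\ell=\min\{\ell_r,s'\}$ is a stopping time for $\mathcal G_t=\sigma(H_{1:t-1},(\mu_j)_{j\ne i})$. Write $\hat\mu=\hat\mu_{\ell,i}$ and $v=v_{\ell,i}$. Because the meta-posterior is a product, $\mu_i\mid\mathcal G_\ell\sim\mathcal N(\hat\mu,v)$.

In each task of the run, $\theta_j=\mu_j+z_j$ for $j\ne i$, and $\nu_i=\hat\mu+\sqrt v\,z_i$. The vectors $z$ of tasks $\ell,\ell+1,\dots$ are independent standard normal vectors, independent of $\mathcal G_\ell$. By Lemma 12(b) and a union bound over $s'$ tasks, outside a negligible event, the run requires all $N$ vectors to miss the set
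$$\mathcal C=\{z:\ \mu_j-\hat\mu+z_j-\sqrt v\,z_i\le(1-\varepsilon)L\text{ for all }j\ne i\}.$$

*What the run implies.* Suppose that $\mathcal C$ meets the centered ball of radius $(1-\varepsilon)\sqrt\beta L$. The set $\mathcal C$ is preserved by increasing $z_i$ and decreasing the other coordinates, so it contains a unit cube with a corner in the ball. Its Gaussian measure is then at least $n^{-(1-\varepsilon)^2\beta-o(1)}$, and missing it $N$ times is negligible.

Suppose instead that $\mathcal C$ misses the ball. Apply the minimax theorem to the ball and the simplex on the arms $j\ne i$. It yields a probability vector $\pi$ on these arms with
$$\pi^\top\mu-\hat\mu\ge(1-\varepsilon)L\Big(1+\sqrt{\beta(v+\|\pi\|_2^2)}\Big).$$
Cover the simplex and $\mathcal V$ by nets of mesh $L^{-3}$, which have $n^{o(1)}$ points. Outside a negligible event, $\|\mu\|_\infty\le L^2$. So it suffices to consider, for fixed net points $\pi$ and $\bar v$, with $p=\|\pi\|_2^2$, the event
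$$E=\{X\ge cL,\ |v-\bar v|\le L^{-3}\},\qquad X=\pi^\top\mu-\hat\mu,\qquad c=(1-2\varepsilon)\big(1+\sqrt{\beta(\bar v+p)}\big).$$

*Two Gaussian tails.* By the tower rule,
$$\mathbb Ee^{\lambda X+\lambda^2v/2}=\mathbb Ee^{\lambda(\pi^\top\mu-\mu_i)}=e^{\lambda^2\rho(1+p)/2}.$$
A Chernoff bound gives $\mathbb P(E)\le n^{-c^2/(\rho+\rho p-\bar v)+o(1)}$.

Given $\mathcal G_\ell$, the variable $\theta_{s,i}-\pi^\top\theta_s$ has law $\mathcal N(-X,1+v+p)$, and it is nonnegative if $i_s=i$. On $E$, this has conditional probability at most $n^{-c^2/(1+\bar v+p)+o(1)}$. The product of the two bounds is at most $n^{-(1-2\varepsilon)^2I(\beta)+o(1)}$, uniformly over the nets and $s$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 10

Let $A=A(\rho,1)=\rho(\rho+2)/(2\rho+2)$. Choose $c<\sqrt A$ close enough to $\sqrt A$ that
$$c>1+\sqrt{\beta(1+\rho)},\qquad x:=\frac{c(\rho+1)}{\rho+2}>1.$$
The first inequality is possible because $\beta<b(\rho)$. The second is possible because $\rho(\rho+1)>2(\rho+2)$. Since $\beta<1$, we also have $c^2>\beta(\rho+2)$.

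Fix $2\le s\le n^\beta$ and let
$$E=\{\mu_2\in[cL,cL+1],\quad\theta_{s,2}\in[xL,xL+1],\quad\theta_{s,1}\ge xL+2\}.$$
The variables $\mu_2$, $\theta_{s,2}-\mu_2$, and $\theta_{s,1}$ are independent, so
$$\mathbb P(E)=n^{-c^2/\rho-(c-x)^2-x^2/(1+\rho)+o(1)}=n^{-c^2/A+o(1)}.$$
We show that, given $E$, arm 1 is never pulled in tasks $1,\dots,s$ with probability at least $1/2-o(1)$. Then $r_s(n)\ge n^{1-c^2/A-o(1)}$, which proves the lemma.

Consider an auxiliary run that uses the same random variables and computes the samples by the same rule, but always pulls arm 2. Say that arm 1 *wins* a round if its sample is larger. MetaTS agrees with this run until the first win. In the auxiliary run, each sample of arm 1 has law $\mathcal N(0,1+\rho)$. Given $\mu_2$, the samples before task $s$ are independent of $\theta_s$. Fix $\mu_2\in[cL,cL+1]$, and take $k_0$ from Lemma 12.

*Rounds $t\le k_0$ of tasks $\ell<s$.* Let $v=v_{\ell,2}$ and $w=w_{t-1}$. By (1), $\nu_{\ell,2}$ is Gaussian with mean $(1-v/\rho)\mu_2$ and variance at most $2v$. So the sample of arm 2 is Gaussian with mean $(1-wv/\rho)\mu_2$ and variance at most $1+2v$.

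- In the first round of the first task, arm 1 wins with probability $1/2$.
- In all other such rounds with $\ell\le L$, the mean is $\Omega(L)$, so a win has polynomially small probability. There are at most $Lk_0=n^{o(1)}$ of them.
- For $\ell>L$, we have $v=o(1)$, so a win has probability at most $n^{-c^2/(\rho+2)+o(1)}=o(n^{-\beta}/k_0)$.

*Rounds $t>k_0$ of tasks $\ell<s$.* The variable $\theta_{\ell,2}-\nu_{\ell,2}$ is Gaussian with mean $O(L)$ and bounded variance, so Lemma 12(a) applies outside a negligible event. A win then requires $\eta_{t,1}\ge X$, where
$$X=\theta_{\ell,2}-\nu_{\ell,1}-L^{-2}\sim\mathcal N(\mu_2-L^{-2},\,1+\rho).$$
For $0\le\lambda\le L$, we have $\min\{1,n\bar\Phi(X)\}\le e^{-\lambda(X-L)}$. Taking $\lambda=(c-1)L/(1+\rho)$ bounds the probability of any such win in task $\ell$ by $O(n^{-(c-1)^2/(1+\rho)})=o(n^{-\beta})$.

*Task $s$.* Condition also on $\theta_s$, with $E$ holding. In the first $k_0$ rounds, the sample of arm 2 is Gaussian with bounded variance and mean $\Omega(L)$, since $v_{s,2}\le v_\circ<\rho$. So a win in these rounds has probability $o(1)$. Afterwards, with probability $1-o(1)$, all samples of arm 2 are at least $xL-1$, by Lemma 12(a), and all samples of arm 1 are at most $\sqrt L+L$. Since $x>1$, arm 1 does not win.

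A union bound shows that arm 1 wins some round with probability at most $1/2+o(1)$. ∎

## B. Technical Lemmas

**Lemma 11** (after Lai, 1987). *Uniformly over tasks and agents, including agents that know $\mu$, $r_s(n)\ge(c_1-o(1))\log^2n$.*

*Proof.* Given $\mu$, earlier tasks are independent of $\theta=\theta_s$ and act as internal randomization. Let $\theta_j^*=\max_{l\ne j}\theta_l$, and let $T_j$ count the pulls of arm $j$. The regret equals $\sum_j(\theta_j^*-\theta_j)_+T_j$, and it is at least $\sum_j(\theta_j-\theta_j^*)_+(n-T_j)$. We combine these two expressions with weights $1-\varepsilon$ and $\varepsilon$, for a small $\varepsilon>0$.

Fix $j$, $\mu$, and $(\theta_l)_{l\ne j}$. For $\delta\in J=[n^{-1/2+\varepsilon},n^{-\varepsilon}]$, let $x$ be the mean of $T_j$ when $\theta_j=\theta_j^*-\delta$. Let $y$ be the mean of $n-T_j$ when $\theta_j=\theta_j^*+\varepsilon\delta$. The contribution of index $j$ is at least
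$$\inf_{|z|\le n^{-\varepsilon}}\varphi_1(\theta_j^*-\mu_j+z)\int_J\delta\,\big((1-\varepsilon)x+\varepsilon^3y\big)\,d\delta.$$

The divergence between the laws of the observations in the two instances is $x(1+\varepsilon)^2\delta^2/(2\tau)$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). With $E=\{T_j>n/2\}$, it gives
$$x+y\ge\frac n4\exp\left(-\frac{x(1+\varepsilon)^2\delta^2}{2\tau}\right).$$
Let $x_\delta=2\tau(1-\varepsilon)(1+\varepsilon)^{-2}\delta^{-2}\log(n\delta^2)$. If $x<x_\delta$, then $x+y\ge(n\delta^2)^\varepsilon/(4\delta^2)$, which exceeds $x_\delta/\varepsilon^3$ on $J$ for large $n$. In either case, $(1-\varepsilon)x+\varepsilon^3y\ge(1-\varepsilon)x_\delta$. So the integral is at least $(1-O(\varepsilon))(\tau/2)\log^2n$.

By dominated convergence, the mean of the infimum tends to $\mathbb E\varphi_{1+\rho}(\theta_j^*)=(K-1)\psi(0)$, where $\psi$ is as in (6) with $\omega=1+\rho$. Sum over $j$, apply (6), and let $\varepsilon\to0$. ∎

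**Lemma 12.** *Let $k_0=\lceil9\tau L^8\rceil$ and fix $\varepsilon\in(0,1)$. In any task, the following hold outside a negligible event.*

*(a) If $|\theta_l-\nu_l|\le L^2$, then every sample of arm $l$ drawn after $k_0$ pulls is within $L^{-2}$ of $\theta_l$. This also holds conditionally on $(\theta,\nu)$ and earlier tasks.*

*(b) Every arm $i$ with $\max_{l\ne i}\theta_l-\nu_i\le(1-\varepsilon)L$ is pulled.*

*Proof.* Outside a negligible event, all $|Z_{l,k}|$ and $|\eta_{t,l}|$ with $k,t\le n$ are at most $L^2$. By (2), the sample at count $k\ge k_0$ then differs from $\theta_l$ by at most $3\sqrt{w_k}\,L^2\le L^{-2}$. This proves (a).

For (b), the marginal laws of $\theta$ and $\nu$ are fixed Gaussians, so $\|\theta-\nu\|_\infty>L^2$ is negligible. The number of rounds with $\eta_{t,i}>(1-\varepsilon)L+1$ is binomial with mean $n^{1-(1-\varepsilon)^2-o(1)}$. It therefore exceeds $Kk_0$ outside a negligible event.

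If arm $i$ is never pulled, then each of these rounds is won by some arm $l$ whose sample exceeds $\theta_l+1$. By (a), that arm has fewer than $k_0$ earlier pulls. This can happen at most $Kk_0$ times, a contradiction. ∎
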